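# Covering and Packing Bounds for Global Min-Max Computation in α-Hölder Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The BiDOO algorithm of Delage, Buffet and Dibangoye finds an ε-optimal min-max strategy for an α-Hölder payoff by splitting ε between an outer and an inner search. We study how far its worst-case number of payoff evaluations can be reduced, for fixed convex strategy sets of dimensions $n$ and $p$, as $\varepsilon\to0$.

Suppose that the payoff is Hölder, with constant $C$, for the maximum of the two players' norms. Let $V$ be the volume of the joint domain divided by that of a ball of radius $(\varepsilon/C)^{1/\alpha}$. When both unit balls tile space by translations, the optimal cost is asymptotic to $V$ for deterministic algorithms and to $V/2$ for zero-error randomized ones. BiDOO needs at least $(4^{n/\alpha}-o(1))V$ when $n=p$.

For arbitrary norms, the two optimal costs are $V$ and $\delta V$, up to factors polynomial in the dimensions, where $\delta$ is the optimal packing density of the minimizer's unit ball. For the Euclidean norm, randomization therefore saves a factor exponential in $n$. For payoffs that are only Hölder in each variable separately, splitting ε is optimal among deterministic methods, again up to polynomial factors.

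## 1 INTRODUCTION

A player who must announce her strategy needs a global guarantee against every reply. Without convexity or derivatives, such a guarantee has to be built from payoff evaluations and a modulus of continuity. The number of evaluations is then the natural measure of cost.

Formally, let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ be convex bodies, with $n,p\ge1$. Each space carries a norm, with unit balls $B_X$ and $B_Y$. For known $\alpha\in(0,1]$ and $C>0$, the payoff satisfies

$$|f(x,y)-f(x',y')|\le C\max\{\|x-x'\|,\|y-y'\|\}^\alpha. \tag{1}$$

Writing $g(x)=\max_y f(x,y)$ and $v=\min_x g(x)$, we seek $\hat x$ with $g(\hat x)\le v+\varepsilon$.

Delage, Buffet and Dibangoye [6] solve this problem with BiDOO, which nests two copies of Munos' DOO [12] with tolerances $\varepsilon_1+\varepsilon_2=\varepsilon$. They give a worst-case upper bound and compare several splits experimentally. EXOTIC [11] is a later global method, which needs convexity or concavity for one player. The exponential lower bounds of [2, 5] concern approximate stationary points.

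Plain minimization is better understood. Sukharev [17] showed that sampling an optimal covering is optimal in the deterministic worst case, and his monograph [18] also treats maximin problems in this framework. Randomization does not improve the order of the cost on Hölder classes [13]. Instance-dependent bounds appear in [1, 19], and those of [19] allow randomization. An exponential advantage of randomization is known for a different, local task, namely finding Goldstein stationary points [10]. We know of no earlier determination of the leading constant for the problem above, nor of a separation between its deterministic and randomized costs.

Our bounds are expressed in units of

$$V=\frac{\operatorname{vol}X\,\operatorname{vol}Y}{\operatorname{vol}B_X\,\operatorname{vol}B_Y}\left(\frac C\varepsilon\right)^{(n+p)/\alpha}.$$

Let $\theta\ge1$ and $\delta\le1$ denote the covering and packing densities of a unit ball, and let $H=(n+p)^{n+p}/(n^np^p)$. Under (1), as $\varepsilon\to0$, the worst-case cost divided by $V$ obeys the following bounds.

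| Method | Lower bound | Upper bound |
|---|---|---|
| BiDOO, any split | $\theta_X\theta_YH^{1/\alpha}$ | |
| Best deterministic | $\theta_Y$ | $\theta_X\theta_Y$ |
| Best zero-error randomized | $\delta_X/2$ | $\theta_Y\min\{\delta_X,\theta_X/2\}$ |

Covering densities grow at most polynomially with the dimension, whereas packing densities can be exponentially small. Thus the splitting factor $H^{1/\alpha}$ can be removed entirely, and any further exponential saving requires randomness.

Several ingredients are classical. Refuting a move by one reply is the principle of alpha-beta pruning [8]. Cellwise bounds are used in interval methods for minimax [16], and setting a threshold from a random sample is standard [3]. Random move ordering and the evasiveness of game trees are treated in [15]. What we add is a way of sharing one inner search among neighbouring strategies, and an adversary that limits this sharing for deterministic algorithms.

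Section 2 gives the background. Sections 3 and 4 prove the upper and lower bounds, and Section 4 also treats longer alternating games. Section 5 draws the consequences for BiDOO.

## 2 BACKGROUND

*Note:* We rescale so that $C=1$ and write $r=\varepsilon^{1/\alpha}$. Unless stated otherwise, asymptotic notation refers to $\varepsilon\to0$ with all other parameters fixed.

### 2.1 Games and query complexity

An algorithm knows the domains, the norms, α and ε. It accesses $f$ through adaptive queries that return exact values. Only queries are counted.

**Definition 2.1.** $D$ is the least worst-case number of queries of a deterministic algorithm that solves every game satisfying (1). For $0\le\beta<1$, $R_\beta$ is the infimum of the worst-case expected number of queries over randomized algorithms that fail with probability at most β on each such game.

A simplex with $n+1$ vertices is a convex body in its $n$-dimensional affine hull. With sup norms on both simplices, (1) is the Hölder condition for the sup norm of the pair $(x,y)$, matching the hypercube cells of [6]. The function $g$ is α-Hölder with constant 1 [6, Lemma 4.1].

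### 2.2 Coverings and packings

A *$t$-net* of $X$ is a subset of $X$ whose closed $t$-balls cover $X$. Let $N(X,t)$ be the least size of a $t$-net. Let $P(X,t)$ be the largest number of points of $X$ at pairwise distance at least $2t$.

Let $\theta_X$ and $\delta_X$ be the optimal densities of coverings and packings of $\mathbb R^n$ by translates of $B_X$. As $t\to0$ [9, 14],

$$N(X,t)\sim\theta_X\frac{\operatorname{vol}X}{\operatorname{vol}(tB_X)},\qquad P(X,t)\sim\delta_X\frac{\operatorname{vol}X}{\operatorname{vol}(tB_X)}. \tag{2}$$

Both densities equal 1 if $B_X$ tiles by translations. For every norm and $n\ge3$, $\theta_X\le n\ln n+n\ln\ln n+5n$ [14]. For the Euclidean norm, $\delta_X$ is the sphere-packing density $\delta_n$, and $\delta_n\le2^{-(0.599-o(1))n}$ as $n\to\infty$ [7].

### 2.3 The cost of BiDOO

**Lemma 2.2.** *On a constant payoff, BiDOO makes at least $(\theta_X\theta_YH^{1/\alpha}-o(1))V$ queries, whatever the split.*

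*Proof.* On a constant function, DOO with tolerance $\varepsilon_i$ can stop only when its evaluation points form an $\varepsilon_i^{1/\alpha}$-net. The pruning rule of [6, Remark 4.2] requires a higher value and never applies. Hence at least $N(X,\varepsilon_1^{1/\alpha})N(Y,\varepsilon_2^{1/\alpha})$ queries are made. Now apply (2), noting that $(\varepsilon/\varepsilon_1)^n(\varepsilon/\varepsilon_2)^p\ge H$, with equality for $\varepsilon_1:\varepsilon_2=n:p$. ∎

## 3 MIN-MAX SEARCH WITHOUT SPLITTING THE ERROR

### 3.1 Certifying a strategy through its neighbours

Fix $\eta\in(0,1/3)$, and define radii $\sigma<\rho$ by

$$\sigma^\alpha=\eta\varepsilon,\qquad \rho^\alpha=(1-2\eta)\varepsilon.$$

We use three finite sets:

- The *columns* $y_1,\dots,y_N$ form a ρ-net of $Y$, with $N=N(Y,\rho)$.
- The *centres* form a ρ-net of $X$ of size $M=N(X,\rho)$.
- The *rows* form a maximal σ-separated subset $U$ of $X$, which is a σ-net.

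Comparing volumes gives $|U|=O(r^{-n})$, and at most $K=O(1)$ rows lie within $2\rho$ of any point. Let $U_c$ be the nonempty set of rows within ρ of $c$.

**Lemma 3.1.** *Let $c\in X$ and $a\in\mathbb R$. If every column $y_j$ has a row $u_j\in U_c$ with $f(u_j,y_j)\le a$, then $g(c)\le a+\rho^\alpha$.*

*Proof.* Given $y$, choose $y_j$ within ρ of it and apply (1) to $(c,y)$ and $(u_j,y_j)$. ∎

The row may change from one column to the next. An inner search can therefore continue at a neighbouring row when its current row is refuted.

Our algorithms keep an incumbent $\hat x$ and a level $a$ that never increases, with the invariant

$$g(\hat x)\le a+(1-\eta)\varepsilon. \tag{3}$$

They share the following rules.

- **Initialization.** Query the product of minimum $\sqrt r$-nets of $X$ and $Y$. Let $\hat x$ attain the min-max of this table, and let $\bar v$ be that min-max plus $\sqrt\varepsilon$. Then $g(\hat x)\le\bar v\le v+2\sqrt\varepsilon$. Set $a=\bar v-(1-\eta)\varepsilon$. This costs $O(r^{-(n+p)/2})=o(V)$.
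- **Death.** All rows start *live*. A row *dies* as soon as a query at it returns more than the current level.
- **Promotion.** When Lemma 3.1 applies to $c$, we may set $\hat x\leftarrow c$ and $a\leftarrow a-\eta\varepsilon$.
- **Termination.** Return $\hat x$ once all rows are dead.

**Lemma 3.2.** *The output is ε-optimal, and there are at most $I=2/(\eta\sqrt\varepsilon)=o(r^{-n})$ promotions.*

*Proof.* Promotion preserves (3), because $\rho^\alpha+\eta\varepsilon=(1-\eta)\varepsilon$. At termination $g>a$ on $U$, so $v>a-\eta\varepsilon$, and (3) gives $g(\hat x)<v+\varepsilon$. After $i$ promotions, (3) gives

$$v\le\bar v-i\eta\varepsilon\le v+2\sqrt\varepsilon-i\eta\varepsilon,$$

so $i\le I$. Finally, $\varepsilon^{-1/2}=r^{-\alpha/2}$ and $\alpha/2<n$. ∎

### 3.2 Search by covering

**Algorithm 1.** For each centre $c$, repeat the following *pass* while $U_c$ contains a live row.

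1. Go through the columns. At column $y_j$, query live rows of $U_c$ until one returns at most $a$. Abort the pass if all of $U_c$ dies.
2. If the pass was not aborted, promote $c$.

**Theorem 3.3.** *Algorithm 1 makes at most $MN+o(V)$ queries. A zero-error randomized variant makes at most $MN/2+o(V)$ queries in expectation.*

*Proof.* A pass either finishes its centre or promotes, so there are at most $M+I$ passes. Every row belongs to some $U_c$, so all rows are dead at the end. Each pass has at most $N$ answers that are at most $a$, and every other answer kills a row. The cost after initialization is thus at most $(M+I)N+|U|=MN+o(V)$.

For the variant, put

$$h(c)=\max_j\min_{u\in U_c}f(u,y_j).$$

Lemma 3.1 gives $g(c)\le h(c)+\rho^\alpha$. After initialization, draw $q=\lceil\sqrt M\rceil$ independent uniform centres and compute $h$ at each, at cost at most $qKN=o(V)$. Let $c^*$ minimize $h$ in the sample. If $h(c^*)-\eta\varepsilon<a$, set $\hat x\leftarrow c^*$ and $a\leftarrow h(c^*)-\eta\varepsilon$. This preserves (3) and Lemma 3.2. In either case we now have $a<h(c^*)$.

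Run Algorithm 1 with a fresh uniform order of the columns in each pass. Call a centre *exceptional* if $h(c)<h(c^*)$. Sorting the centres by $h$ shows that the expected number of exceptional centres is at most

$$\sum_{i=1}^M(1-i/M)^q\le \frac M{q+1}.$$

They account for at most $M/(q+1)+I=o(M)$ passes in expectation.

Every other centre $c$ has a fixed column at which all rows of $U_c$ exceed the level. It therefore has at most one pass, which aborts at that column or earlier. On average, fewer than $N/2$ columns precede that column. Adding the at most $|U|$ deaths proves the claim. ∎

### 3.3 Search by packing

Random probing can ensure that a row has few high entries before we pay for a full scan. That scan then settles all rows within distance $2\rho$ at negligible extra cost.

**Algorithm 2.** While some row $u$ is live, perform the following *round*.

1. Query $u$ at $q=\lceil\sqrt N\rceil$ independent uniform columns. If $u$ dies, end the round.
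2. Query $u$ at all columns, and let $J=\{j:f(u,y_j)>a\}$. If $J$ is empty, promote $u$ and end the round.
3. For each live row $u'$ within $2\rho$ of $u$, query $u'$ at the columns in $J$. If $u'$ survives, promote $(u+u')/2$ and end the round.

**Theorem 3.4.** *Algorithm 2 is always correct and makes at most $P(X,\rho)N+o(V)$ queries in expectation.*

*Proof.* The midpoint in step 3 belongs to $X$ and lies within ρ of both rows. Lemma 3.1 applies to it, using $u'$ on $J$ and $u$ elsewhere. Promotions are thus valid. Each round kills $u$ or promotes, so there are at most $|U|+I$ rounds, and Lemma 3.2 gives correctness.

A round that reaches step 2 and does not promote leaves no live row within $2\rho$ of $u$. The starting rows of such rounds are therefore more than $2\rho$ apart. Hence step 2 costs at most $(P(X,\rho)+I)N$ in total.

Given $f$ and the history before a round, the set $J$ is fixed. The row passes step 1 with probability $(1-|J|/N)^q$. The conditional expected cost of step 3 is therefore at most

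$$K|J|e^{-q|J|/N}\le KN/q\le K\sqrt N.$$

Over all rounds, steps 1 and 3 cost $O((|U|+I)\sqrt N)=O(r^{-n-p/2})=o(V)$ in expectation. ∎

## 4 LOWER BOUNDS FOR MIN-MAX α-HÖLDER OPTIMIZATION

Fix $t>r$ and put $s=t^\alpha>\varepsilon$. Let Δ be the metric $\max\{\|x-x'\|,\|y-y'\|\}^\alpha$. For $Z\subset X\times Y$, define

$$f_Z(z)=\min\{s,\Delta(z,Z)\}.$$

This function satisfies (1). If $Z$ contains a whole set $\{u\}\times Y$, then $v=0$, and any output with $g(\hat x)=s$ is wrong.

### 4.1 Deterministic algorithms

The adversary gives each of many closely spaced rows a small budget of zeros.

**Lemma 4.1.** *Let $U\subset X$ be finite, with at most $m$ points in any open $t$-ball, and let $b\ge1$ be an integer. Assume the following:*

*(∗) If $Z\subset U\times Y$ has at most $b$ points in each row, then for every $x\in X$ some $y\in Y$ has $\Delta((x,y),Z)\ge s$.*

*Then $D\ge(|U|-m)b$.*

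*Proof.* Start with $Z=\varnothing$. Call a row *active* while it has been charged fewer than $b$ times. On a query $(x,y)$, charge an active row $u$ nearest to $x$, add $(u,y)$ to $Z$, and answer $f_Z(x,y)$.

This answer is unaffected by later additions in rows that are active at the time of the query. Indeed, any such point is at Δ-distance at least $\|x-u\|^\alpha=\Delta((x,y),(u,y))$ from the query.

Suppose that the algorithm outputs $\hat x$ after fewer than $(|U|-m)b$ queries. More than $m$ rows are still active, so one of them, $u^*$, satisfies $\|u^*-\hat x\|\ge t$. It has been active throughout, so $f_{Z\cup(\{u^*\}\times Y)}$ agrees with all the answers. This game has value 0. By (∗) and the choice of $u^*$, it has $g(\hat x)=s>\varepsilon$. ∎

**Theorem 4.2.** $D\ge(\theta_Y-o(1))V$.

*Proof.* Fix a small $\kappa>0$. Take $t=(1+\kappa)r$ and $U=X\cap\kappa t\mathbb Z^n$, so that $|U|\sim\operatorname{vol}X/(\kappa t)^n$. Counting lattice cells shows that we may take

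$$m\le(1+O(\kappa))\,\kappa^{-n}\operatorname{vol}B_X,$$

independently of ε. Put $b=\lfloor(N(Y,t)-1)/m\rfloor$, which tends to infinity.

Let $Z$ be as in (∗) and let $x\in X$. The rows at distance less than $t$ from $x$ contain at most $mb<N(Y,t)$ points of $Z$. The second coordinates of these points cannot form a $t$-net of $Y$, which proves (∗).

Lemma 4.1 and (2) give $\liminf D/V\ge(1-O(\kappa))\theta_Y$. Let $\kappa\to0$. ∎

### 4.2 Randomized algorithms

**Theorem 4.3.** *For every $t>r$, with $P=P(X,t)$ and $\mu=\operatorname{vol}(tB_Y)/\operatorname{vol}Y$,*

$$R_\beta\ge\frac{(1-\beta)P-1}{2\mu}.$$

*Proof.* Choose $u_1,\dots,u_P\in X$ at pairwise distance at least $2t$. Call the open $t$-ball around $u_i$ *zone $i$*. The zones are disjoint. Draw $w_1,\dots,w_P$ independently and uniformly in $Y$, and set

$$Z=\bigcup_i\ \{u_i\}\times\{y\in Y:\|y-w_i\|\ge t\},\qquad f_0=f_Z,\qquad f_i=f_{Z\cup(\{u_i\}\times Y)}.$$

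A query $(x,y)$ is an *$i$-hit* if $x$ is in zone $i$ and $\|y-w_i\|<t$. We use three observations.

- The function $f_i$ does not depend on $w_i$.
- The functions $f_0$ and $f_i$ differ only at $i$-hits. If $x$ is outside zone $i$, the added points are too far away to matter. If $\|y-w_i\|\ge t$, then $(u_i,y)\in Z$ is at least as close as any added point.
- A correct output for $f_i$ lies in zone $i$. Indeed, $f_i$ has value 0, while $f_i(x,w_l)=s$ for $x$ in zone $l\ne i$, and $f_i(x,\cdot)=s$ for $x$ outside all zones.

Consider an algorithm with finite worst-case expected cost. Condition on its random seed and on all $w_l$ with $l\ne i$. This fixes its run on $f_i$. Let $T_i$ be the number of queries of that run in zone $i$, and put $\tau_i=\min\{T_i,1/\mu\}$. Let $A_i$ be the indicator that its output lies in zone $i$, so that $\mathbb EA_i\ge1-\beta$.

Each of these $T_i$ queries is an $i$-hit with conditional probability at most μ. The runs on $f_0$ and $f_i$ coincide until the first hit. Thus the conditional expected number of queries in zone $i$ on $f_0$ is at least

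$$\sum_{l=0}^{T_i-1}(1-l\mu)_+\ \ge\ \tau_i-\frac{\mu\tau_i^2}2\ \ge\ \frac{\tau_i}2. \tag{4}$$

Likewise, the output on $f_0$ lies in zone $i$ with conditional probability at least $A_i(1-\mu\tau_i)\ge A_i-\mu\tau_i$. Taking expectations and summing over the disjoint zones gives

$$1\ge(1-\beta)P-\mu\sum_i\mathbb E\tau_i.$$

Together with (4), this bounds the expected cost on $f_0$ from below by $((1-\beta)P-1)/(2\mu)$. Some fixed choice of the $w_i$ costs at least as much. ∎

### 4.3 Complexity analysis

**Theorem 4.4 (Main theorem).** *For fixed convex bodies, norms, $\alpha\in(0,1]$ and $\beta\in[0,1)$, the games satisfying (1) obey, as $\varepsilon\to0$,*

$$\theta_Y-o(1)\le\frac DV\le\theta_X\theta_Y+o(1),$$

$$\frac{\delta_X}2-o(1)\le\frac{R_\beta}{(1-\beta)V}\le\theta_Y\min\Big\{\delta_X,\frac{\theta_X}2\Big\}+o(1).$$

*If both unit balls tile by translations, then $D\sim V$ and $R_\beta\sim(1-\beta)V/2$.*

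*Proof.* For the upper bounds, apply (2) to Theorems 3.3 and 3.4, then let $\eta\to0$. Giving up at the start with probability β supplies the factor $1-\beta$. The deterministic lower bound is Theorem 4.2. For the randomized one, use Theorem 4.3 with $t=(1+\kappa)r$, apply (2), and let $\kappa\to0$. ∎

*Remark 4.5.* The exponent $(n+p)/\alpha$ is unavoidable. The bound printed in [6, Theorem 4.3] uses depth $\log_2(C/\varepsilon)$ and should be read for $\alpha=1$. In general that depth needs a factor $1/\alpha$.

### 4.4 Games with more than two moves

Let the players alternate for $k\ge2$ moves, min first, on normed convex bodies $X_1,\dots,X_k$ of positive dimensions. Assume that $f$ is α-Hölder, with constant 1, for the maximum of the $k$ norms. Let $g_i(z)$ be the value after a sequence $z$ of $i$ moves. It is α-Hölder with constant 1.

Let $D_k$ be the deterministic cost of finding an ε-optimal first move, and put $V_k=\prod_i\operatorname{vol}X_i/\operatorname{vol}(rB_{X_i})$.

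**Theorem 4.6.** *For fixed $k$,*

$$\prod_i\delta_{X_i}-o(1)\le D_k/V_k\le\prod_i\theta_{X_i}+o(1).$$

*In particular, $D_k\sim V_k$ if all unit balls tile by translations.*

*Proof. Upper bound.* Fix $0<\eta<1/(2k)$. Put $\sigma^\alpha=\eta\varepsilon$, $\rho^\alpha=(1-2k\eta)\varepsilon$ and $e_i=(k-i)\eta\varepsilon$. Choose a ρ-net of $N_i=N(X_i,\rho)$ centres in each $X_i$. Balls are taken inside the products $X_1\times\dots\times X_i$, and each ρ-ball has a σ-net of at most $K=O(1)$ points.

Given a level $a$, call a sequence $z$ of length $i$ *high* if $g_i(z)>a-e_i$, and *low* if $g_i(z)\le a+\rho^\alpha+e_i$. It may be both. We construct two tests at $z$:

- An *H-test* certifies that $z$ is high or that its whole ρ-ball is low.
- An *L-test* certifies that $z$ is low or that its whole ρ-ball is high.

We show by downward induction that each costs at most $\prod_{l>i}(N_l+K)$ queries. For $i=k$, compare $f(z)$ with $a$ or with $a+\rho^\alpha$, respectively.

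Let $i<k$, and suppose that max moves next. For the H-test, run H-tests at $(z,c)$ for all centres $c$ of $X_{i+1}$. One answer "high" makes $z$ high. Otherwise the whole ball around $z$ is low.

For the L-test, declare the points of a σ-net of that ball live. For each centre $c$, run H-tests at $(z',c)$ with $z'$ live, killing $z'$ upon the answer "high", until a low ball is certified. That ball contains $(z,x)$ for every $x$ within ρ of $c$. If this succeeds for every centre, then $z$ is low. Otherwise every net point has $g_i>a-e_{i+1}$, so $g_i>a-e_i$ on the ball around $z$. At most $N_{i+1}+K$ tests are used.

If min moves next, exchange "high" with "low" and H with L. This completes the induction.

Initialize on a product of minimum $\sqrt r$-nets, which gives $g_1(\hat x)\le\bar v\le v+O(\sqrt\varepsilon)$. Set $a=\bar v-\rho^\alpha-k\eta\varepsilon$. For each centre $c$ of $X_1$, repeat the L-test until its ball is certified high. After each answer "low", set $\hat x\leftarrow c$ and $a\leftarrow a-\eta\varepsilon$.

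The invariant $g_1(\hat x)\le a+\rho^\alpha+k\eta\varepsilon$ holds throughout. As in Lemma 3.2, it allows only $O(\varepsilon^{-1/2})=o(N_1)$ repetitions. At the end $v>a-e_1$, so $\hat x$ is ε-optimal. The cost is $(1+o(1))\prod_iN_i$. Apply (2) and let $\eta\to0$.

*Lower bound.* Fix $t>r$. In each $X_i$, choose $P_i=P(X_i,t)$ *sites* at pairwise distance at least $2t$. A *leaf* $w$ is a choice of one site per move. Its *cell* $Q_w$ is the open $t$-ball around $w$. The cells are disjoint.

Assign a bit $\xi_w$ to each leaf. Let $Z$ consist of the plays in which all of min's moves are sites and which lie in no cell with bit 1. Take the payoff $f_Z$, with Δ now the α-th power of the maximum of the $k$ norms.

A query $z$ reveals at most the bit of the cell containing it. Indeed, if one of min's moves is at distance at least $t$ from all sites, the answer is $s$. Otherwise let $z^\circ$ be $z$ with min's moves replaced by their nearest sites. Only points of $Z$ with these same sites matter, and $z,z^\circ$ lie in the same cell or in none. If $z^\circ\in Z$, it is a nearest point. If not, then $z^\circ\in Q_w$ with $\xi_w=1$. A segment from $z^\circ$ to a relevant point of $Z$ meets $\partial Q_w$ no farther from $z$ than its endpoint. As $\partial Q_w$ meets no cell, the answer is independent of the other bits.

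Now evaluate the finite min-max tree on the bits. A player can follow a winning strategy in this tree by playing sites, reading each opposing move as the site at distance less than $t$. If max makes a move near no site, min continues on sites and obtains 0. If min makes such a move, the payoff is $s$. Hence $g_1=0$ at a first-move site whose subtree has value 0, and $g_1=s$ outside the open $t$-balls of all such sites.

An adversary can keep any subtree undetermined until its last leaf is read, and then choose its value. This follows by induction: a completed child receives the value unfavourable to the player to move, unless it is the last child. Apply this below each first-move site, giving completed subtrees the value 1.

After fewer than $(P_1-1)P_2\cdots P_k$ queries, two of these subtrees are undetermined. The site of one of them is at distance at least $t$ from the output. Give that subtree the value 0 and all others the value 1. The output is then wrong. Apply (2) and let $t/r\to1$. ∎

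## 5 CONSEQUENCES

### 5.1 When to split the error

Under (1), splitting costs an avoidable factor $H^{1/\alpha}$. BiDOO, however, only uses the weaker condition

$$|f(x,y)-f(x',y')|\le\|x-x'\|^\alpha+\|y-y'\|^\alpha. \tag{5}$$

Distinct inner and outer constants, as in the experiments of [6], can be absorbed into the norms. Let $D^{\rm sep}$ be the deterministic cost under (5).

**Theorem 5.1.** *As $\varepsilon\to0$,*

$$\frac{H^{1/\alpha}}{1+(n+p)/\alpha}-o(1)\le\frac{D^{\rm sep}}V\le\theta_X\theta_YH^{1/\alpha}+o(1).$$

*A product grid with the split $\varepsilon_1:\varepsilon_2=n:p$ achieves the upper bound.*

*Proof.* Query the product of minimum $\varepsilon_1^{1/\alpha}$- and $\varepsilon_2^{1/\alpha}$-nets. The min-max row of this table is $(\varepsilon_1+\varepsilon_2)$-optimal, and (2) gives the upper bound.

Lemma 4.1 and its proof remain valid when Δ is the right-hand side of (5). Take $t,U,m$ as in Theorem 4.2, and write $n'=n/\alpha$ and $p'=p/\alpha$. Set

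$$\varphi(x)=\operatorname{vol}B_Y\,(s-\|x\|^\alpha)_+^{p'},\qquad W=\sup_x\sum_{u\in\kappa t\mathbb Z^n}\varphi(x-u).$$

For fixed $x$, a point of $Z$ in row $u$ is at Δ-distance less than $s$ from $(x,y)$ for a set of $y$ of volume at most $\varphi(x-u)$. Hence (∗) holds for $b=\lceil\operatorname{vol}Y/W\rceil-1$, which tends to infinity.

After scaling by $t$, the sums defining $W$ are Riemann sums of one continuous, compactly supported function. Thus $W=(1+e(\kappa))(\kappa t)^{-n}\int\varphi$, where $e(\kappa)$ is independent of ε and tends to 0 with κ. Radial integration gives

$$\int\varphi=\operatorname{vol}B_X\operatorname{vol}B_Y\,t^{n+p}\,G,\qquad G=\frac{\Gamma(1+n')\Gamma(1+p')}{\Gamma(1+n'+p')}.$$

Applying Lemma 4.1 and letting $\kappa\to0$ yields $\liminf D^{\rm sep}/V\ge1/G$. Finally,

$$G=(1+n'+p')\int_0^1w^{n'}(1-w)^{p'}dw\le(1+n'+p')H^{-1/\alpha},$$

since $H^{-1/\alpha}$ is the maximum of the integrand. ∎

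### 5.2 Comparison with BiDOO and with minimization

*Example 5.2 (Three actions per player).* Take the two triangles used in the experiments of [6], with sup norms. In the first two coordinates each triangle has area $1/2$. The unit ball is the hexagon $|x^1|,|x^2|,|x^1+x^2|\le1$, which has area 3 and tiles the plane. Over all payoffs satisfying (1),

$$D\sim\frac1{36}\left(\frac C\varepsilon\right)^{4/\alpha},\qquad R_0\sim\frac1{72}\left(\frac C\varepsilon\right)^{4/\alpha}.$$

By Lemma 2.2, BiDOO needs at least $(16^{1/\alpha}-o(1))D$ queries in the worst case.

**Corollary 5.3.** *Assume (1), with the Euclidean norm on $X$ and any norm on $Y$. Then*

$$\frac1{\delta_n}\le\liminf_{\varepsilon\to0}\frac D{R_0}\le\limsup_{\varepsilon\to0}\frac D{R_0}\le\frac{2\theta_X\theta_Y}{\delta_n}.$$

*If $Y$ is an interval, all limit points of $R_0/V$ lie in $[\delta_n/2,\delta_n]$.*

*Proof.* Divide the bounds of Theorem 4.4. For an interval, $\theta_Y=1$. ∎

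The limiting gain from randomization is therefore at least $2^{(0.599-o(1))n}$ as $n\to\infty$. It exceeds 500 for $n=24$, where $\delta_{24}=\pi^{12}/12!$ [4]. For fixed $p$, determining its exponential rate is equivalent to determining that of sphere packing.

No such gain occurs in plain minimization over $X$. There $N(X,r)$ deterministic queries suffice. Conversely, consider $-(s-\|x-w\|^\alpha)_+$ with $w$ uniform in $X$. An algorithm can succeed on it only if its run on the zero function queries or outputs a point within $t$ of $w$. A union bound forces at least $(1-\beta)\operatorname{vol}X/\operatorname{vol}(tB_X)-1$ expected queries. Zero-error randomization thus saves at most the factor $\theta_X+o(1)$.

## 6 DISCUSSION

The asymptotic results are worst-case statements in which ε tends to 0 before the dimension grows. The lower-order terms are not uniform in the dimension, and the work of constructing optimal nets is not counted. BiDOO may remain preferable on benign instances or at moderate accuracy.

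For norms whose balls do not tile, we have not found the exact constants. The remaining gaps in Theorem 4.4 are $\theta_X$ in the deterministic case and at most $2\theta_Y$ in the randomized case. We also leave open the randomized constants under (5) and for more than two moves.

## 7 CONCLUSION

Under the joint Hölder condition (1), the factor that BiDOO pays for splitting its error can be removed as $\varepsilon\to0$. The resulting algorithm has the optimal deterministic leading constant for tiling norms, and is within a covering density of it for all norms. Up to polynomial factors, the further gain from randomization is the inverse packing density of the minimizer's unit ball.

## REFERENCES

[1] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

[2] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

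[3] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[4] H. Cohn, A. Kumar, S. Miller, D. Radchenko, M. Viazovska. The sphere packing problem in dimension 24. *Ann. of Math.* 185, 2017.

[5] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[6] A. Delage, O. Buffet, J. Dibangoye. Global min-max computation for α-Hölder zero-sum games. *GAIW*, 2023. hal-04382817.

[7] G. Kabatiansky, V. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1978.

[8] D. Knuth, R. Moore. An analysis of alpha-beta pruning. *Artificial Intelligence* 6, 1975.

[9] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[10] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

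[11] C. Maheshwari, C. Pimpalkhare, D. Chatterjee. EXOTIC: An exact, optimistic, tree-based algorithm for min-max optimization. arXiv:2508.12479, 2025.

[12] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

[13] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Springer, 1988.

[14] C. A. Rogers. *Packing and Covering.* Cambridge University Press, 1964.

[15] M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[16] Z. Shen, A. Neumaier, M. Eiermann. Solving minimax problems by interval methods. *BIT* 30, 1990.

[17] A. Sukharev. Optimal strategies of the search for an extremum. *USSR Comput. Math. Math. Phys.* 11(4), 1971.

[18] A. Sukharev. *Minimax Models in the Theory of Numerical Methods.* Kluwer, 1992.

[19] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
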